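# The Sample Cost of Adaptive Sequential Optimization Under Bounded Change

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of smooth, strongly convex stochastic optimization problems in $\mathbb R^d$ is to be solved to excess risk $\epsilon$ at every time step, while the minimizers move by at most an unknown amount $\rho$ per step. For small $\epsilon$, the least possible average number of samples per step is determined up to universal constants. Let $N$ be the cost of solving one problem from scratch, $\kappa$ the condition number, and $s$ the normalized rate of change. With one gradient per sample, the cost is $N(d^{-1/2}+\min\{1,\kappa^{3/2}s\})$, provided $d\ge100\log\kappa$. With full access to the samples, it is $N(d^{-1/2}+\min\{1,\kappa s\})$. If each sample size must be fixed before the current data are seen, it is $N$, however slow the change. The algorithms meet the target at every step under arbitrary change and never estimate $\rho$. The lower bounds hold even when the target only has to be met in the limit.

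## 1 Introduction

At each time $n=1,2,\dots$ a learner faces the problem
$$\min_{x\in\mathbb R^d}\Big\{f_n(x)\triangleq\mathbb E_{z\sim p_n}[\ell(x,z)]\Big\},\tag{1}$$
whose minimizer is $x_n^*$. It draws $K_n$ samples from $p_n$, as many as it chooses, and returns a point $x_n$ that should satisfy
$$\mathbb E[f_n(x_n)]-f_n(x_n^*)\le\epsilon.\tag{2}$$
The only link between successive problems is that, for some unknown $\rho$,
$$\|x_n^*-x_{n-1}^*\|\le\rho\qquad\forall n\ge2.\tag{3}$$
This is the bounded change model of Wilson and Veeravalli [1]. We determine how many samples slow change can save in this model.

Let each $f_n$ be $m$-strongly convex with $L$-Lipschitz gradient, and let the gradient noise have covariance at most $\sigma^2I$. Set
$$\kappa=\frac Lm,\qquad N=\frac{\sigma^2d}{m\epsilon},\qquad s=\rho\sqrt{\frac m\epsilon}.$$
Solving one problem from scratch takes order $N$ samples. For small $\epsilon$ and every $\rho>0$, the optimal long-run average of $\mathbb E[K_n]$ has the following order.

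| Algorithms | Samples per step | Theorems |
|---|---|---|
| One gradient per sample, with $\kappa\le e^{d/100}$ | $N\big(d^{-1/2}+\min\{1,\kappa^{3/2}s\}\big)$ | 1, 4(a) |
| Full access to each sample | $N\big(d^{-1/2}+\min\{1,\kappa s\}\big)$ | 2, 4(b) |
| $K_n$ fixed before sampling at time $n$ | $N$ | 4(c) |

These results have three consequences.

- **Sampling must be sequential.** Under (3) alone, a rule that estimates $\rho$ from past data and then sets $K_n$ saves at most a constant factor.
- **Stochastic gradient methods are polynomially suboptimal.** Take $\kappa$ large, $d\ge\kappa$ and $s=\kappa^{-3/2}$. Every method that uses one gradient per sample needs order $N$ samples per step, while order $N/\sqrt\kappa$ suffice with full access. For a single problem there is no such gap.
- **One algorithm is optimal for every pattern of change.** Replace $\rho$ in (3) by any sequence $(\rho_n)$. Our gradient method is optimal among gradient methods that always meet (2), for every such sequence and every horizon $T\ge\kappa$ (Theorems 1 and 3).

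### 1.1 Related Work

The closest work is [1] and its continuations [2, 3]. These papers estimate $\rho$, select $K_n$ from past data, and establish (2) in the limit. For bounded change they also assume that a function of a window of one-step changes is at least $\rho$ in expectation (Assumption B.3 of [1]). They give no lower bounds. They allow constraints and noise that grows away from the minimizer, whereas we treat unconstrained problems with bounded noise covariance.

In *stochastic tracking* and *dynamic regret* the data stream is given and the error is minimized [4, 5, 6]. Cutler, Drusvyatskiy and Harchaoui [4] bound the distance to the minimizer under (3), but they bound the excess risk under a stronger condition on the change in the gradients. For drifting regression, Demidovich and Richtárik [7] find the minimax error up to conditioning factors. Mazzetto and Upfal [8] adapt a window length to unknown drift. We know of no earlier work that finds the cost of enforcing (2) under unknown bounded change.

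*Testing* a Gaussian mean is cheaper than estimating it by a factor $\sqrt d$ [9]. This is the source of our $d^{-1/2}$ term, and it has been used to exploit advice in a single estimation problem [10]. Blanchard, Carpentier and Gutzeit [11] show that testing membership in a convex set can be nearly as hard as estimation. Lemma 7 uses the same phenomenon. Foster et al. [12] separate gradient access from sample access for finding stationary points. Their gap is in the optimization term of the complexity, while ours is in the noise term.

We also use several known techniques: potential arguments for moving targets [13], exponential weights with sharing [14], soft covering [15], and restarts [17]. Surrounding a hidden direction by a convex wall is in the spirit of [16]. The main new ingredients are the construction in Lemma 8, which gives the exponent $3/2$, and Lemma 9, which extends lower bounds to guarantees that hold only in the limit.

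## 2 Sequential Optimization With $\rho$ Known

Throughout, $c$, $C$ and $d_0$ denote positive universal constants. We work under the following assumptions.

**A.1** Each $f_n$ is $m$-strongly convex with $L$-Lipschitz gradient, and $\|x_n^*\|\le R$.

**A.2** For every $x$ and $z\sim p_n$, the vector $\nabla_x\ell(x,z)$ has mean $\nabla f_n(x)$ and covariance at most $\sigma^2I$.

**A.3** $\epsilon\le mR^2/2500$ and $N\ge\sqrt d+\kappa\log(LR^2/\epsilon)$.

*Remarks:* The parameters $m,L,\sigma,R$ are known. Assumption A.3 holds for all small $\epsilon$. By rescaling $x$ and $\ell$, **the algorithms and proofs of Sections 2–4 take $m=\epsilon=1$**, so that $L=\kappa$, $N=\sigma^2d$ and $\rho=s$.

In these units, with $g=\nabla f_n(y)$, we have the standard inequalities [19]
$$f_n(y)-f_n(x_n^*)\le\tfrac12\|g\|^2,\qquad\langle g,y-x_n^*\rangle\ge\max\{\|y-x_n^*\|^2,\ \|g\|^2/\kappa\}.\tag{4}$$
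We need two standard facts about stochastic gradient descent (SGD), proved in Appendix A.

**Lemma 1.** (a) Started from $y$ with step size $\eta\le1/(2L)$, averaged SGD with $K$ samples has excess risk at most $\mathbb E\|y-x_n^*\|^2/(\eta K)+\eta\sigma^2d$.

(b) For $0<a\le\epsilon$, a routine $\mathrm{Solve}(a)$ attains excess risk $a$ from scratch. It uses a deterministic number of stochastic gradients, at most $CN\epsilon/a$.

These facts give a simple benchmark.

**Proposition 1.** If $\rho$ is known and $0<s\le1$, then (2) can be met for all $n$ with an average of $C(1+Ns^{2/5})$ samples per step.

*Proof.* Let $D=s^{1/5}$. Once every $\lceil D/s\rceil$ steps, compute $y=\mathrm{Solve}(D^2/2)$. Until the next such time, $\mathbb E\|y-x_n^*\|^2\le4D^2$. At every step run SGD from $y$ with $\eta=1/(2N)$ and $K=\lceil16ND^2\rceil$. Lemma 1(a) gives (2). The average cost is at most $C(1+ND^2+Ns/D^3)$. ∎

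At $s=1/\kappa$, not knowing $\rho$ therefore costs a factor of at least $c\kappa^{2/5}$, even with full access to the samples.

## 3 Testing Instead of Estimating $\rho$

### 3.1 Ways to Choose $K_n$

An *instance* is a loss together with a sequence $(p_n)$ satisfying A.1–A.2. At time $n$, an algorithm draws independent samples from $p_n$ one by one, stops after almost surely finitely many, and outputs $x_n$. It may be randomized and may use all earlier observations.

- With *gradient access*, it chooses a point $x$ for each new sample $z$ and sees only $\nabla_x\ell(x,z)$.
- With *sample access*, it sees $z$ and knows $\ell$.
- An algorithm of either kind is *predictable* if $K_n$ is fixed before any sample from $p_n$ is drawn. The rules in [1, 2, 3] are predictable.

An algorithm is *valid* if (2) holds for all $n$ on every instance. It is *eventually valid* if on every instance
$$\limsup_{n\to\infty}\big(\mathbb E[f_n(x_n)]-f_n(x_n^*)\big)\le\epsilon,$$
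which is the criterion of [1]. By A.1, every instance satisfies (3) for some $\rho$. The *cost* of an algorithm is
$$\bar K(\rho)=\sup_{\text{instances satisfying (3)}}\ \limsup_{T\to\infty}\frac1T\sum_{n=1}^T\mathbb E[K_n].$$

### 3.2 Testing One Point

Call $y$ *quiet* at time $n$ if $\|\nabla f_n(y)\|^2\le1/4$, and *loud* otherwise. For $j\ge1$, the *level $j$ test* forms two independent averages, each of $b_j=2^j\lceil48\sigma^2\sqrt d\,\rceil$ fresh stochastic gradients at $y$. It accepts if their inner product $U$ is at most $1/2$.

**Lemma 2.** A quiet point is rejected with probability at most $1/4$. If $\|\nabla f_n(y)\|\ge1$, then
$$\big(f_n(y)-f_n(x_n^*)\big)\,\mathbb P\{\text{accept}\}\le2^{-j}/8.$$

*Proof.* Write the averages as $g+e$ and $g+e'$, with $g=\nabla f_n(y)$. Let $\alpha=\sigma^2\sqrt d/b_j\le2^{-j}/48$. Then $U-\|g\|^2=\langle g,e\rangle+\langle g+e,e'\rangle$ is a sum of two centered, uncorrelated terms. Its variance is at most $2\alpha\|g\|^2+\alpha^2$.

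By Chebyshev's inequality, a quiet point is rejected with probability at most $16(\alpha/2+\alpha^2)\le24\alpha\le1/4$. If $\|g\|\ge1$, acceptance has probability at most
$$4(2\alpha\|g\|^2+\alpha^2)/\|g\|^4\le12\alpha/\|g\|^2.$$
Now apply (4). ∎

### 3.3 Combining Tests

Let $J=1+\lceil\log_2\sqrt d\,\rceil$, so that $2\sqrt d\le2^J\le4\sqrt d$. Both of our algorithms use the following procedure at time $n$.

> For $j=1,\dots,J-1$, propose a point $y_j$ and apply the level $j$ test. If it accepts, output $y_j$ and *end at stage $j$*. If all tests reject, output $\mathrm{Solve}(1/4)$ and *end at stage $J$*.

**Lemma 3.** However the points are proposed, the procedure satisfies (2). In a run that ends at stage $j$, the tests and the call to Solve use at most $CN2^{j-J}$ samples.

*Proof.* At most one point is accepted. Accepted points with gradient norm below $1$ thus contribute at most $1/2$ to the excess risk. By Lemma 2, the other accepted points contribute at most $\sum_j2^{-j}/8\le1/8$. Solve contributes at most $1/4$. The sample count follows from $b_j\le CN2^{j-J}$, which uses A.3, and from Lemma 1(b). ∎

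Validity is thus independent of the change. It remains to propose points that are usually quiet.

## 4 Sequential Optimization With $\rho$ Unknown

### 4.1 Gradient Access

We allow a general *profile* of bounds, $\|x_n^*-x_{n-1}^*\|\le\rho_n$, unknown to the algorithm. Put $r=\sqrt{\epsilon/L}$. Let $M_T$ be the largest number of disjoint intervals $I\subset\{2,\dots,T\}$ such that
$$|I|\ge\kappa\qquad\text{and}\qquad\sum_{n\in I}\rho_n\ge r.\tag{5}$$

The algorithm keeps an *anchor* $y$. At time 1 it sets $x_1=y=\mathrm{Solve}(1/(2\kappa))$. At each later time it does the following.

1. Run the procedure of Section 3.3, proposing $y$ at every stage. Let $j$ be the stage at which it ends.
2. With probability $2^{j-J}$, make a *correction* $y\leftarrow y-\bar g/\kappa$. Here $\bar g$ averages $\lceil16N\rceil$ fresh stochastic gradients at $y$.
3. After every $\tau$-th correction, where $\tau=\lceil100\kappa\rceil$, *reset* $y\leftarrow\mathrm{Solve}(1/(2\kappa))$.

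The probability in step 2 is proportional to the cost bound for step 1. So the expected cost of steps 1 and 2 is at most $CN$ times the expected number of corrections. To count corrections, define $\Phi(v)=\sqrt{\|v\|^2+r^2}$, and recall that $r^2=1/\kappa$ in our units.

**Lemma 4.** Suppose a correction at time $n$ moves $y$ to $y^+$. Then $\mathbb E[\Phi(y^+-x_n^*)]-\Phi(y-x_n^*)$ is at most $-r/(32\kappa)$ if $y$ is loud, and at most $r/(32\kappa)$ if $y$ is quiet.

*Proof.* Let $v=y-x_n^*$ and $g=\nabla f_n(y)$. By (4), $2\langle g,v\rangle\ge\frac12\|v\|^2+\frac3{2\kappa}\|g\|^2$. Hence
$$\mathbb E\|y^+-x_n^*\|^2-\|v\|^2\le-\frac{\|v\|^2}{2\kappa}-\frac{\|g\|^2}{2\kappa^2}+\frac1{16\kappa^2}.$$
The right side is always at most $r^2/(16\kappa)$. For loud $y$ it is at most $-\Phi(v)^2/(16\kappa)$. Both claims follow from Jensen's inequality, $\sqrt{a+t}\le\sqrt a+t/(2\sqrt a)$, and $\Phi\ge r$. ∎

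**Theorem 1.** Under A.1–A.3 this algorithm is valid. For every profile and every $T$,
$$\sum_{n=1}^T\mathbb E[K_n]\le CN\Big(\frac T{\sqrt d}+\kappa(1+M_T)\Big).$$
In particular, $\bar K(\rho)\le CN\big(d^{-1/2}+\min\{1,\kappa^{3/2}s\}\big)$ for all $\rho$.

*Proof.* Validity follows from Lemma 3. The resets divide the times $n\ge2$ into epochs, each ending with a reset. Let $Z$ be the number of epochs completed by time $T$. There are at most $\tau(Z+1)$ corrections, and each reset costs at most $C\kappa N$. The expected total cost is therefore at most $CN\tau\,\mathbb E[Z+1]$.

Call time $n$ *early* if the sum of $\rho_i$ over the times $i\le n$ in its epoch is less than $r$. This is determined before time $n$. Let $I_n$ indicate a correction at time $n$, and let $I_n'$ indicate a correction at a quiet anchor. By Lemma 2,
$$\mathbb E[I_n']\le\sum_{j\ge1}4^{1-j}2^{j-J}\le2/\sqrt d.$$

Let $\Phi_n^-$ be $\Phi(y-x_{n-1}^*)$ at the start of time $n$, and let $\Phi_n^+$ be $\Phi(y-x_n^*)$ after step 2. Since $\Phi$ is 1-Lipschitz, Lemma 4 gives
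$$\frac r{32\kappa}\,\mathbb E[I_n-2I_n'\mid\text{past}]\le\mathbb E[\Phi_n^--\Phi_n^++\rho_n\mid\text{past}].$$

Sum over the early times $n\le T$. Within an epoch $\Phi_{n+1}^-=\Phi_n^+$, the final potential is at least $r$, and the early $\rho_n$ sum to less than $r$. The sum of $\Phi_n^--\Phi_n^++\rho_n$ over an epoch is thus at most its initial potential. By the guarantee of Solve, that potential has conditional mean at most $\sqrt2\,r$. Hence
$$\mathbb E\sum_{\text{early }n\le T}I_n\le46\kappa\,\mathbb E[Z+1]+\frac{4T}{\sqrt d}.$$

A completed epoch containing a time that is not early satisfies (5), so there are at most $M_T$ such epochs. Every other completed epoch contributes $\tau$ to the sum on the left. Thus
$$\tau(\mathbb E[Z]-M_T)\le\frac\tau2\,\mathbb E[Z+1]+\frac{4T}{\sqrt d},$$
which gives $\tau\,\mathbb E[Z+1]\le2\tau(1+M_T)+8T/\sqrt d$. For a constant profile, $\kappa M_T\le T\min\{1,\kappa\rho/r\}=T\min\{1,\kappa^{3/2}s\}$. ∎

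### 4.2 Sample Access

With sample access, one sample can be used to compare many points. In this subsection, instances also satisfy B.1–B.2, which correspond to the assumptions with the same labels in [1].

**B.1** $\nabla_x\ell(\cdot,z)$ is $L$-Lipschitz for every $z$.

**B.2** $\mathbb E\exp\langle a,\nabla_x\ell(x,z)-\nabla f_n(x)\rangle\le\exp(\sigma^2\|a\|^2/2)$ for all $a$ and $x$.

**B.3** $\epsilon$ is small enough that $\sigma^2/(m\epsilon)\ge C_1\kappa^2d^2$, for a large universal constant $C_1$.

Let $\iota=10^{-4}$ and $\delta=\iota/\kappa$. Let $\Gamma$ be a maximal $(\delta/4)$-separated subset of the ball of radius $R$. The algorithm keeps a distribution $\mu$ on $\Gamma$, initially uniform. An *update* draws $b=\lceil\sigma^2\rceil$ samples, forms their average gradient $\hat g(x)$ at every $x\in\Gamma$, and sets
$$\mu^+(x)\propto\mu(x)\exp\big(-\|\hat g(x)\|^2/8\big).$$

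At each time the algorithm runs the procedure of Section 3.3. At stage $j<J$ it first makes $2^j\lceil\sqrt d\,\rceil$ updates. It then draws $y_j$ from the average of the distributions held just before each of these updates. Between time steps, each point keeps half of its mass and spreads the other half evenly over the points of $\Gamma$ within distance $2\delta$.

**Lemma 5.** If $x^\circ\in\Gamma$ and $\|x^\circ-x_n^*\|\le\delta$, then an update at time $n$ satisfies
$$\mathbb E[\log\mu^+(x^\circ)]-\log\mu(x^\circ)\ge\frac{\mu\{\text{loud points}\}}{130}-2\iota.$$

*Proof.* Let $\xi=\hat g(x_n^*)$ and $Y(x)=\|\hat g(x)\|^2-\|\xi\|^2$. The update is unchanged if $Y$ replaces $\|\hat g\|^2$. By B.2, $\mathbb Ee^{\langle a,\xi\rangle}\le e^{\|a\|^2/2}$.

Fix $x$ and write $\hat g(x)=\xi+g+e$ with $g=\nabla f_n(x)$. By B.1 and (4), $e$ is an average of $b$ independent centered vectors of norm at most $2\kappa\|g\|$. Let $\eta^2=\iota/(4d)$. By (10) in Appendix B, the event $E=\{\|e\|\le\eta\|g\|\}$ fails with probability at most $2\exp(-b\eta^2/(8\kappa^2))$. On $E$,
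$$Y(x)=\|g+e\|^2+2\langle\xi,g\rangle+2\langle\xi,e\rangle\ge\tfrac34\|g\|^2+2\langle\xi,g\rangle-8\eta^2\|\xi\|^2.$$
The Cauchy–Schwarz inequality and (11) give
$$\mathbb E\big[e^{-Y(x)/8}\mathbf 1_E\big]\le e^{-3\|g\|^2/32}\,e^{\|g\|^2/16}\,(1-4\eta^2)^{-d/4}\le e^{-\|g\|^2/32}+\iota/2.$$

Off $E$ we use $Y(x)\ge-\|\xi\|^2$. The same two inequalities bound this contribution by $2^{d/4}\,\mathbb P\{E^c\}^{1/2}$, which is at most $\iota/2$ by B.3. Since $e^{-1/128}\le1-1/130$,
$$\mathbb E\sum_x\mu(x)e^{-Y(x)/8}\le1-\frac{\mu\{\text{loud points}\}}{130}+\iota.$$

At $x^\circ$, B.1 gives $\|g+e\|\le\iota$ and $\mathbb E\|e\|^2\le\iota^2/b$. Hence $\mathbb E[Y(x^\circ)]\le\iota^2+2\iota\sqrt{d/b}\le3\iota$. Finally,
$$\log\mu^+(x^\circ)-\log\mu(x^\circ)=-Y(x^\circ)/8-\log\sum_x\mu(x)e^{-Y(x)/8},$$
and the claim follows from $\log t\le t-1$. ∎

**Theorem 2.** Under A.1–A.3 and B.1–B.3 this algorithm is valid, and for all $\rho$,
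$$\bar K(\rho)\le CN\big(d^{-1/2}+\min\{1,\kappa s\}\big).$$

*Proof.* Validity follows from Lemma 3. At time $n$, let $P_j$ be the probability of reaching stage $j$. Let $V_j$ be the probability of reaching it and proposing a loud point. Put $X_n=\sum_{j\le J}2^jP_j$. Then $\mathbb E[K_n]\le C\sigma^2\sqrt d\,X_n\le CN$, so we may assume $\rho\le\delta/2$.

By Lemma 2, $P_{j+1}\le V_j+P_j/4$. Multiplying by $2^{j+1}$ and summing gives $X_n\le4+4\sum_{j<J}2^jV_j$.

Define a path $x_n^\circ$ in $\Gamma$. It starts at a point nearest to $x_1^*$. It stays put while it is within $\delta$ of $x_n^*$, and otherwise moves to a point nearest to $x_n^*$. Each move has length at most $2\delta$, and there are at most $2T\rho/\delta$ moves by time $T$.

By Lemma 5, the updates at time $n$ increase $\log\mu(x_n^\circ)$ in expectation by at least
$$\lceil\sqrt d\,\rceil\sum_{j<J}2^j\Big(\frac{V_j}{130}-2\iota P_j\Big)\ge\lceil\sqrt d\,\rceil\Big(\frac{X_n}{600}-\frac1{130}\Big).$$
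A ball of radius $2\delta$ contains at most $17^d$ points of $\Gamma$. Passing to the next time therefore lowers the log-mass of the path by at most $\log2$, plus $d\log17$ if the path moves. The log-mass starts at $-\log|\Gamma|$ and is never positive. Hence
$$\sqrt d\sum_{n\le T}X_n\le C\big(\log|\Gamma|+T\sqrt d+Td\kappa\rho\big).$$
Multiply by $C\sigma^2/T$ and let $T\to\infty$. ∎

## 5 Lower Bounds

### 5.1 Hard Episodes

**In this section we rescale so that $m=1$ and $\epsilon=1/100$.** Then $R\ge5$, $N=100\sigma^2d$, $s=10\rho$ and $r=1/(10\sqrt\kappa)$.

A function $f$ is realized by the loss $\ell(x,z)=f(x)-\langle\xi,x\rangle$, where $z=(f,\xi)$ and $\xi\sim\mathcal N(0,\sigma^2I)$. When all functions in use are *tilts* $F_0-\langle\theta,\cdot\rangle$ of one function $F_0$, we instead take $\ell(x,z)=F_0(x)-\langle z,x\rangle$ with $z\sim\mathcal N(\theta,\sigma^2I)$. One gradient then reveals $z$, so bounds proved with tilts hold for sample access. Both losses satisfy A.2, B.1 and B.2.

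An *episode* is a finite sequence of functions satisfying A.1. Let $\pi$ and $\pi'$ be finitely supported distributions on episodes of length $h$, where each episode from $\pi'$ carries a marked time. An algorithm *errs* if $f_n(x_n)-f_n(x_n^*)\ge1/4$ at the marked time. The pair $(\pi,\pi')$ is *$B$-hard* for a class of algorithms if no algorithm in the class satisfies both
$$\mathbb P_\pi\{\text{more than }B\text{ samples are drawn}\}\le0.1,\qquad\mathbb P_{\pi'}\{\text{it errs}\}\le0.1.\tag{6}$$

For a unit vector $u$, let $\mathcal C(u)=\{x:\langle u,x\rangle>\|x\|/2\}$. A *sign vector* in $\mathbb R^k$ is uniform on $\{\pm k^{-1/2}\}^k$. By Hoeffding's inequality, for a sign vector $u$ and any fixed $x$,
$$\mathbb P\{x\in\mathcal C(u)\}\le e^{-k/8}.\tag{7}$$
We repeatedly use the change of measure bounds in Lemma 10 of Appendix B.

### 5.2 Tilts of One Function

**Lemma 6.** Let $h=1$, and let $\pi$ be the point mass at $F_0(x)=\frac12\|x\|^2$. There are distributions $\pi'$ on tilts of $F_0$ with $\|\theta\|\le2$ for which the pair is

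(a) $\sigma^2\sqrt d/4$-hard for all algorithms;

(b) $\sigma^2d/16$-hard for predictable algorithms, if $d\ge d_0$.

*Proof.* Let $u,u'$ be independent sign vectors in $\mathbb R^d$.

(a) Let $\pi'$ choose $\theta=0$ or $\theta=2u$ with equal probability. With $\lfloor B\rfloor$ samples, the $\chi^2$ divergence between the mixture over $u$ and the case $\theta=0$ is
$$\mathbb E\exp\big(4\lfloor B\rfloor\langle u,u'\rangle/\sigma^2\big)-1\le e^{1/2}-1.$$
Their total variation distance is thus below $1/2$. Under (6), however, the probabilities of $\{K_1\le B,\ \|x_1\|<1\}$ in the two cases differ by at least $0.7$.

(b) Let $\pi'$ choose $\theta=u$. The law of $K_1$ is the same under $\pi$ and $\pi'$, so (6) gives $\mathbb P_{\pi'}\{K_1\le B\}\ge0.9$. By Lemma 10(b) and (7),
$$\mathbb P_{\pi'}\{K_1\le B,\ x_1\in\mathcal C(u)\}\le e^{d/32-d/16}.$$
Outside $\mathcal C(u)$ we have $\frac12\|x-u\|^2\ge3/8$. This contradicts (6) for large $d$. ∎

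**Lemma 7.** For $d\ge d_0$ there are a function $F_0$ satisfying A.1 with minimizer $0$, and finite sets $S,S'$ of unit vectors, with the following property. Take any $t_1,\dots,t_h\in[0,1]$ and a marked time at which $t_n=1$. Set $f_n=F_0-t_n\langle v,\cdot\rangle$, with $v$ uniform on $S$ under $\pi$ and uniform on $S'$ under $\pi'$. Then $x_n^*=t_nv/\kappa$ under $\pi$, and the pair is $\sigma^2d/600$-hard for all algorithms.

*Proof.* Let $B=\sigma^2d/600$. Draw $S$ and $S'$ independently, each consisting of $n_0=\lceil e^{d/300}\rceil$ independent sign vectors. All pairwise inner products in $S\cup S'$ are at most $1/8$, except with probability $4n_0^2e^{-d/128}\to0$.

Let $q_v$ be the density of $\lfloor B\rfloor$ samples from $\mathcal N(v,\sigma^2I)$. Let $q_S$ be its average over $S$, and $\bar q=\mathbb E[q_S]$. By Cauchy–Schwarz,
$$\Big(\mathbb E\int|q_S-\bar q|\Big)^2\le\int\frac{\operatorname{Var}(q_S)}{q_0}\le\frac1{n_0}\,\mathbb E\int\frac{q_v^2}{q_0}\le\frac{e^{B/\sigma^2}}{n_0}\to0.$$
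We can therefore fix $S,S'$ with the inner product property and with $q_S,q_{S'}$ within $0.1$ in total variation.

Let $\mathcal K$ be the convex hull of $S\cup\{0\}$, and define
$$F_0(x)=\tfrac12\|x\|^2+\Psi(x),\qquad\Psi(x)=\max_{y\in\mathcal K}\Big\{\langle y,x\rangle-\frac{\|y\|^2}{2(\kappa-1)}\Big\},$$
with $\Psi=0$ if $\kappa=1$. The function $\Psi$ is convex and nonnegative, and $\nabla\Psi(x)$ is the projection of $(\kappa-1)x$ onto $\mathcal K$. So A.1 holds, and $\nabla F_0(tv/\kappa)=tv$ for $v\in S$ and $t\in[0,1]$.

For $v\in S'$ and $t\ge0$ we have $\Psi(tv)\le t/8$. The minimum of $F_0-\langle v,\cdot\rangle$ is therefore at most $-49/128$. Outside $\mathcal C(v)$ this function is at least $-1/8$. Hence an output outside $\mathcal C(v)$ is an error.

If $x$ lies in $k\ge1$ of the cones $\mathcal C(v)$, $v\in S'$, then the sum of these $k$ vectors has norm greater than $k/2$ and at most $\sqrt{k+k^2/8}$. Thus $k<8$. Comparing with $v=0$ through Lemma 10(b), the $\pi'$-probability of drawing at most $B$ samples without erring is at most $e^{B/(2\sigma^2)}\sqrt{8/n_0}\to0$.

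A sample from $\mathcal N(t_nv,\sigma^2I)$ can be simulated from one from $\mathcal N(v,\sigma^2I)$ by scaling and adding noise. So the probabilities of drawing at most $B$ samples under $\pi$ and $\pi'$ differ by at most $0.1$. This contradicts (6) for large $d$. ∎

### 5.3 Hiding the Minimizer

We now construct the episodes that give the exponent $3/2$. Let $\kappa\ge1000$ and put
$$\lambda=21/\kappa,\qquad D=6\sqrt\lambda\le1,\qquad k=\lfloor d/2\rfloor.$$
Write $x=(x',x'')\in\mathbb R^k\times\mathbb R^{d-k}$. Define
$$\varphi(t)=\begin{cases}0,&t\le0,\\ t^2/(2\lambda),&0\le t\le\lambda,\\ t-\lambda/2,&t\ge\lambda.\end{cases}$$
For unit vectors $u\in\mathbb R^k$ and $w\in\mathbb R^{d-k}$, let
$$a_u(x')=\varphi(\|x'\|)-2\langle u,x'\rangle+2\lambda,\qquad\psi_w(x'')=\varphi\big(\sqrt\lambda\,\|x''-Dw\|\big).$$
We use three functions:
$$\begin{aligned}
H_{u,w}(x)&=\tfrac12\|x-(0,Dw)\|^2+a_u(x')+\psi_w(x''),\\
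G_{u,w}(x)&=\tfrac12\|x-(0,Dw)\|^2+\varphi(a_u(x'))+\psi_w(x''),\\
F_{u,w}(x)&=\tfrac12\|x-(0,Dw)\|^2+\varphi\big(\varphi(a_u(x'))+\psi_w(x'')-\tfrac32\lambda\big).
\end{aligned}$$

The function $H$ has a deep valley in direction $u$, and $G$ fills that valley in. Telling them apart requires finding $u$, at a cost of order $N$. We would like to impose this cost at every step by using a fresh $u$, but the minimizer of $G$ moves with $u$. The function $F$ flattens the bottom of $G$ so that its minimizer does not depend on $u$. Locating the flattened region takes order $\kappa N$ samples, although it lies only of order $\kappa^{-1/2}$ from the origin.

The precise properties are as follows.

**(P1)** *All three functions satisfy A.1, and their gradients are within $5$ of $x$.*

The function $a_u$ is convex and 3-Lipschitz, with $(1/\lambda)$-Lipschitz gradient. The function $\psi_w$ is convex and $\sqrt\lambda$-Lipschitz, with 1-Lipschitz gradient. If $a$ is convex and $\gamma$-Lipschitz with $\beta$-Lipschitz gradient, then $\varphi\circ a$ is convex and $\gamma$-Lipschitz with $(\beta+\gamma^2/\lambda)$-Lipschitz gradient. Applying this twice bounds all gradient moduli by $1+20/\lambda\le\kappa$. The gradients are within $D+\sqrt{10}$ of $x$, and the minimizers have norm at most $5$.

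**(P2)** *The minimizer of $F_{u,w}$ is $(0,Dw)$.*

Indeed $\varphi(a_u(0))=\frac32\lambda$, so both nonnegative terms of $F_{u,w}$ vanish there.

**(P3)** *We have $\|\nabla F-\nabla G\|^2\le10$, and $\nabla F=\nabla G$ unless $x''\in\mathcal C(w)$.*

The first claim follows from the Lipschitz constants above. If $x''\notin\mathcal C(w)$, then $\|x''-Dw\|\ge D/2=3\sqrt\lambda$. So $\psi_w\ge\frac52\lambda$, and the outer $\varphi$ in $F$ has slope 1.

**(P4)** *We have $\|\nabla G-\nabla H\|\le3$. If $x'\notin\mathcal C(u)$, then $\nabla G=\nabla H$ and $H(x)-\min H\ge1/2$.*

The first claim holds because $a_u$ is 3-Lipschitz. Off the cone, $a_u(x')\ge\frac32\lambda$, so $\varphi'(a_u)=1$. Also $a_u(u)+\frac12=\frac32\lambda-\frac12$, so $H(x',x'')-H(u,x'')\ge1/2$.

Now take any $t_1,\dots,t_h\in[0,1]$, and choose $A=\lceil\kappa\rceil$ *attack times* at which $t_n=1$. Let $w,u_1,\dots,u_A$ be independent sign vectors.

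- Under $\pi$, the function at the $j$-th attack time is $F_{u_j,w}$. At other times it is $\frac12\|x-(0,t_nDw)\|^2$. By (P2), $x_n^*=(0,t_nDw)$ at all times.
- Under $\pi'$, one attack time $j$ is chosen uniformly and marked, and its function is replaced by $H_{u_j,w}$.

**Lemma 8.** If $d\ge d_0$ and $1000\le\kappa\le e^{d/100}$, this pair is $B$-hard for gradient access, with $B=\sigma^2k/(1024\lambda)\ge c\kappa N$.

*Proof.* Suppose an algorithm satisfies (6). Halt it if it is about to exceed $B$ samples. Let $\mathbb P_F$ be the joint law of the parameters and the transcript under $\pi$. Let $\mathbb P_G$ be the same law with $G$ in place of $F$ at all attack times.

*Step 1: the flattened region is not seen.* In the model $\mathbb P_G$, replacing $w$ by $0$ changes every gradient by at most $D+2\sqrt\lambda=8\sqrt\lambda$. It also makes the transcript independent of $w$. By Lemma 10(b) and (7), for each $i\le B$,
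$$\mathbb P_G\{\text{the }i\text{-th query has }x''\in\mathcal C(w)\}\le e^{32\lambda B/\sigma^2}e^{-k/16}=e^{-k/32}.$$
By (P3) and Lemma 10(a),
$$\mathrm{KL}(\mathbb P_G\|\mathbb P_F)\le\frac{5B}{\sigma^2}\,e^{-k/32}\le\kappa ke^{-k/32}.$$
This tends to zero as $d\to\infty$, because $\kappa\le e^{d/100}$. By Pinsker's inequality, $\mathrm{TV}(\mathbb P_G,\mathbb P_F)\le0.01$ for $d\ge d_0$.

*Step 2: most attack times receive few samples.* Let $K_0=\sigma^2k/64$, so that $B/K_0\le A/10$. Let $E_j$ be the event that the algorithm completes the $j$-th attack time without being halted and draws at most $K_0$ samples there. In a run that is never halted, at least $0.9A$ of these events occur. By (6) and Step 1,
$$\frac1A\sum_j\mathbb P_G(E_j)\ge0.81-0.01=0.8.$$

*Step 3: the valley is not seen.* Let $\mathbb P_j$ be the law with $G$ at the first $j-1$ attack times and $H$ at the $j$-th. Stop at the end of that time, or when the algorithm is about to exceed $K_0$ samples there.

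Replacing $u_j$ by $0$ changes gradients by $2$ at that time only, and makes the transcript independent of $u_j$. By Lemma 10(b) and (7), each query at that time has $x'\in\mathcal C(u_j)$ with $\mathbb P_j$-probability at most
$$e^{2K_0/\sigma^2}e^{-k/16}=e^{-k/32}.$$
The same holds for the output. By (P4) and Lemma 10(a), the divergence of $\mathbb P_j$ from the correspondingly stopped $\mathbb P_G$ is at most $ke^{-k/32}$. For $d\ge d_0$ it follows that
$$\mathbb P_j\big(E_j\cap\{\text{the output has }x'\notin\mathcal C(u_j)\}\big)\ge\mathbb P_G(E_j)-0.02.$$

By (P4), the algorithm errs on this event. Restoring $F$ at the earlier attack times changes its probability by at most $\mathrm{TV}(\mathbb P_G,\mathbb P_F)$. Averaging over $j$ gives $\mathbb P_{\pi'}\{\text{it errs}\}\ge0.77$, which contradicts (6). ∎

### 5.4 Valid Algorithms

**Theorem 3.** Suppose A.3 holds and $\kappa\le e^{d/100}$. For every valid algorithm with gradient access, every profile $(\rho_n)$ and every $T\ge\kappa$, some instance obeying the profile has
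$$\sum_{n=1}^T\mathbb E[K_n]\ge cN\Big(\frac T{\sqrt d}+\kappa(1+M_T)\Big).$$

*Proof.* Consider a random instance made of independent episodes on disjoint intervals, each drawn from the distribution $\pi$ of a $B$-hard pair. The given algorithm, run after a simulated past, is an algorithm for any one of these episodes. By validity it errs under $\pi'$ with probability at most $4\epsilon=0.04$. Hardness forces it to draw at least $B/10$ samples in expectation in each episode.

Using $T$ copies of Lemma 6(a) gives the bound $cNT/\sqrt d$. This suffices if $d<d_0$, because $\kappa(1+M_T)\le2T$.

Let $d\ge d_0$ and $\kappa\ge1000$. Then $D\le275r$. Arrange the $M_T$ intervals from (5) in consecutive groups of 551, and place one episode of Lemma 8 on each group:

- raise $t_n$ from 0 to 1 during the first 275 intervals;
- put the attack times in the next interval;
- lower $t_n$ to 0 during the last 275 intervals.

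This can be done with $D|t_n-t_{n-1}|\le\rho_n$. Outside the episodes keep $t_n=0$. The cost is at least $c\kappa N\lfloor M_T/551\rfloor$.

A single episode with $t_n\equiv1$ on the first $\lceil\kappa\rceil$ times, followed by no further change, costs at least $c\kappa N$. The largest of the three bounds proves the claim.

If $\kappa<1000$, use Lemma 7 in the same way. Its displacement is $1/\kappa\le275r$, and its budget is $\sigma^2d/600\ge c\kappa N$. ∎

### 5.5 Eventually Valid Algorithms

An eventually valid algorithm might hope to learn over time whether large changes keep occurring. The next lemma shows that, on a bounded average budget, sufficiently rare violations of (3) cannot be noticed even if there are infinitely many of them.

Call an episode *slow* if, with $x_0^*=0$, its minimizers move by at most $\rho$ per step and end at $0$.

**Lemma 9.** Let $\rho>0$. Let $(\pi,\pi')$ be $B$-hard of length $h$ for one of the classes in Section 3.1, with $\pi$ supported on slow episodes. Suppose every function in the pair has gradient everywhere within $5$ of $\nabla F_0$, where $F_0$ satisfies A.1 and has minimizer $0$. For sample access, suppose they are tilts of $F_0$. Then every eventually valid algorithm in the class has
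$$\bar K(\rho)\ge\frac B{200h}.$$

*Proof.* Suppose $\bar K=\bar K(\rho)<B/(200h)$. Let $\nu=\lceil5/\rho\rceil$. Divide time into periods of $W=3\nu h$ steps, each consisting of $3\nu$ slots of length $h$. We use three kinds of period.

- An *ordinary* period has independent $\pi$-episodes in its slots.
- A *planted* period is ordinary, except that one of the $\nu$ middle slots, chosen uniformly, is drawn from $\pi'$.
- A *decoy* is given by a time $j$ in the middle third and a function $f$ occurring in $\pi'$. It has $f$ at time $j$. At other times it has $F_0-t\langle\theta,\cdot\rangle$, where $\theta=\nabla F_0(\arg\min f)$. Here $t$ rises linearly from 0 at time 0 to 1 at time $j$, and falls linearly to 0 at time $W$.

In a decoy $\|\theta\|\le5$, so the minimizer is 5-Lipschitz in $t$. Decoys are therefore slow and satisfy A.1. The gradients of any two functions in use differ by at most 10.

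The *null prior* draws periods independently: ordinary with probability $1/2$, and otherwise a uniformly chosen decoy. All its instances satisfy (3). Let $p_0>0$ be the smallest probability of a period in its support. The decoys ensure the following property:

$(*)$ For every planted period $e$ and every $j\le W$, some period $e'$ in the null support has the same function as $e$ at time $j$.

Let $\mathbb P$ be the law under the null prior. Let $\mathbb P^{i,e}$ be the law when period $i$ is set to $e$, and $\mathbb Q^i$ the law when period $i$ is planted. Put
$$\mathbb Q_I=\frac1I\sum_{I<i\le2I}\mathbb Q^i,\qquad\operatorname{Av}(a_i)=\limsup_{I\to\infty}\frac1I\sum_{I<i\le2I}a_i.$$
Let $Y_{i,j}$ be the number of samples drawn in the first $j$ steps of period $i$.

*Step 1: a planted period causes an error.* On each null instance, $\operatorname{Av}(\mathbb E[Y_{i,W}])\le2W\bar K$. Apply Markov's inequality on each instance, and then the reverse Fatou lemma to the resulting probabilities. This gives
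$$\operatorname{Av}\big(\mathbb P\{Y_{i,W}>b\}\big)\le2W\bar K/b.\tag{8}$$
In the same way, the probability that a uniformly chosen middle slot of period $i$ receives more than $B$ samples has $\operatorname{Av}$ at most $2W\bar K/(\nu B)<0.03$. Conditioning on period $i$ being ordinary at most doubles this probability.

Apply hardness to the algorithm run after the random past that precedes the chosen slot. For all large $I$,
$$\mathbb Q_I\{\text{it errs}\}>0.1.\tag{9}$$

*Step 2: sample counts remain tight in planted periods.* We claim that for every planted $e$ and every $j\le W$,
$$\lim_{b\to\infty}\operatorname{Av}\big(\mathbb P^{i,e}\{Y_{i,j}>b\}\big)=0.$$
This is trivial for $j=0$. For the induction step take $e'$ from $(*)$. Up to time $j$, the periods $e$ and $e'$ differ only in the first $j-1$ steps. Lemma 10(b) and $\mathbb P^{i,e'}\le\mathbb P/p_0$ give
$$\mathbb P^{i,e}\{Y_{i,j-1}\le b,\ Y_{i,j}>b'\}\le e^{50b/\sigma^2}\big(\mathbb P\{Y_{i,W}>b'\}/p_0\big)^{1/2}.$$
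Take $\operatorname{Av}$ and let $b'\to\infty$, using (8) and concavity. Then let $b\to\infty$, using the induction hypothesis.

*Step 3: a planted period is invisible.* Here we consider laws of transcripts only, including the algorithm's random seed. Over any finite horizon these laws are equivalent, because the noise is Gaussian and there are finitely many queries. Periods are drawn independently, so $\mathbb Q^i$ and $\mathbb P$ differ only in the conditional law of the transcript of period $i$.

Thus $\Lambda_i=d\mathbb Q^i/d\mathbb P$ is determined by the end of period $i$. Under $\mathbb P$ it has conditional mean 1 given the earlier transcript. Comparing $e$ with any period in the null support, and using $\mathbb P\{\Lambda_i>a\}\le1/a$, gives
$$\mathbb P^{i,e}\{\Lambda_i>a,\ Y_{i,W}\le b\}\le e^{50b/\sigma^2}(p_0a)^{-1/2}.$$
There are finitely many planted periods, so Step 2 yields $\lim_{a\to\infty}\operatorname{Av}(\mathbb Q^i\{\Lambda_i>a\})=0$.

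After conditional centering, the variables $\Lambda_i\mathbf 1\{\Lambda_i\le a\}$ are martingale differences bounded by $a$. Hence
$$\mathbb E\bigg|\frac1I\sum_{I<i\le2I}(\Lambda_i-1)\bigg|\le\frac a{\sqrt I}+\frac2I\sum_{I<i\le2I}\mathbb Q^i\{\Lambda_i>a\}.$$
Letting $I\to\infty$ and then $a\to\infty$ shows that $\mathrm{TV}(\mathbb Q_I,\mathbb P)\to0$.

*Step 4: planting infinitely often.* Choose disjoint windows $(I_l,2I_l]$, $l\ge1$, that satisfy (9) and $\sum_l\mathrm{TV}(\mathbb Q_{I_l},\mathbb P)\le0.01$. Independently plant one uniformly chosen period in each window.

Given the transcript before window $l$, that window evolves exactly as under $\mathbb Q_{I_l}$. By induction and the triangle inequality, the law of the transcript before window $l$ is within $0.01$ of its law under $\mathbb P$. So the algorithm errs at the $l$-th marked time with probability at least $0.09$.

By the reverse Fatou lemma, there is a fixed instance on which these error probabilities have limit superior at least $0.09$. On that instance the excess risk has limit superior at least $0.09/4>\epsilon$. The algorithm is therefore not eventually valid. ∎

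**Theorem 4.** Suppose A.3 holds and $\rho>0$. Every eventually valid algorithm satisfies the following.

(a) With gradient access and $\kappa\le e^{d/100}$: $\ \bar K(\rho)\ge cN\big(d^{-1/2}+\min\{1,\kappa^{3/2}s\}\big)$.

(b) With either kind of access: $\ \bar K(\rho)\ge cN\big(d^{-1/2}+\min\{1,\kappa s\}\big)$.

(c) If it is predictable, with either kind of access: $\ \bar K(\rho)\ge cN$.

*Proof.* We apply Lemma 9 to each hard pair. Lemma 6(a) gives $\bar K(\rho)\ge cN/\sqrt d$, which proves everything when $d<d_0$. Let $d\ge d_0$.

Lemma 6(b) gives (c). Lemma 7, with $t_n$ rising and falling linearly over $h=2\lceil1/(\kappa\rho)\rceil$ steps, gives (b). This also gives (a) when $\kappa<1000$.

For $\kappa\ge1000$, use Lemma 8 with $h=2\lceil D/\rho\rceil+\lceil\kappa\rceil$ and $F_0=\frac12\|x\|^2$. Then
$$\bar K(\rho)\ge\frac{c\kappa N}{\kappa+\kappa^{-1/2}/\rho}\ge c'N\min\{1,\kappa^{3/2}s\}.\qquad∎$$

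Parts (a) and (b) match Theorems 1 and 2. Part (c) is matched by calling $\mathrm{Solve}(\epsilon)$ at every step.

## 6 Conclusion

We determined the sample cost of holding the excess risk below a small target under unknown bounded change. Selecting $K_n$ in advance saves only a constant factor. Sequential testing saves up to a factor $\sqrt d$. The savings begin when the normalized change falls below $\kappa^{-3/2}$ with gradient access, and below $\kappa^{-1}$ with sample access.

We have not determined the cost with gradient access when $d<100\log\kappa$, or the cost with active constraints or unknown $m,L,\sigma$. The algorithm of Theorem 1 is efficient, but that of Theorem 2 takes time exponential in $d$. Whether its rate can be attained in polynomial time remains open.

## Appendix A: Bounds for SGD

*Proof of Lemma 1.* We use the original units, drop the index $n$, and write $f^*=f(x^*)$.

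(a) We have $\langle\nabla f(x),x-x^*\rangle\ge f(x)-f^*$ and $\|\nabla f(x)\|^2\le2L(f(x)-f^*)$. For $\eta\le1/(2L)$ the iterates therefore satisfy
$$\mathbb E\|x(i+1)-x^*\|^2\le\mathbb E\|x(i)-x^*\|^2-\eta\,\mathbb E[f(x(i))-f^*]+\eta^2\sigma^2d.$$
Sum over $0\le i<K$ and apply convexity to the average of these iterates.

(b) Let $q=\lceil\log_2(LR^2/a)\rceil$ and $\Delta_i=2^{q-i}a$. The origin has excess risk at most $\Delta_0$. For $i=0,\dots,q-1$, restart (a) from the previous output with
$$\eta=\min\Big\{\frac1{2L},\ \frac{\Delta_i}{4\sigma^2d}\Big\},\qquad K=\Big\lceil\frac8{m\eta}\Big\rceil.$$
The initial mean squared distance is at most $2\Delta_i/m$, so the new excess risk is at most $\Delta_i/2$. The total number of samples is at most $17\kappa q+32\sigma^2d/(ma)$. By A.3 this is at most $CN\epsilon/a$. ∎

## Appendix B: Useful Inequalities

Let $v_1,\dots,v_b$ be independent centered random vectors in a Hilbert space, each of norm at most $\gamma$. Theorem 3.5 of [18] gives
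$$\mathbb P\Big\{\Big\|\frac1b\sum_iv_i\Big\|>t\Big\}\le2\exp\Big(-\frac{bt^2}{2\gamma^2}\Big).\tag{10}$$

Suppose $\mathbb Ee^{\langle a,\xi\rangle}\le e^{\|a\|^2/2}$ for all $a\in\mathbb R^d$. Averaging over $a\sim\mathcal N(0,2tI)$ gives
$$\mathbb Ee^{t\|\xi\|^2}\le(1-2t)^{-d/2},\qquad0\le t<1/2.\tag{11}$$

**Lemma 10.** Run one algorithm up to a fixed time on two sequences $(f_n)$ and $(\tilde f_n)$, with gradient noise $\mathcal N(0,\sigma^2I)$. Let $P$ and $Q$ be the laws of the transcripts. Let $\delta_i$ be the difference of the two gradients at the $i$-th query.

(a) If the number of queries is bounded, then $\mathrm{KL}(P\|Q)=\mathbb E_P\sum_i\|\delta_i\|^2/(2\sigma^2)$.

(b) Suppose $\|\delta_i\|\le\Delta$ always. Let $E$ be an event on which at most $B$ queries are made at times with $f_n\ne\tilde f_n$. Then
$$P(E)\le e^{B\Delta^2/(2\sigma^2)}\,Q(E)^{1/2}.$$
This remains true after averaging $P(E)$ and $Q(E)$ over parameters on which $P$, $Q$ and $E$ depend.

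*Proof.* Part (a) is the chain rule for relative entropy.

For (b), the ratio $dP/dQ$ is a product of one Gaussian likelihood ratio for each query made at a time with $f_n\ne\tilde f_n$. Let $Z$ be the product of the first $\lfloor B\rfloor$ factors, or of all of them if there are fewer. Then $dP/dQ=Z$ on $E$. Under $Q$, each factor has conditional second moment at most $e^{\Delta^2/\sigma^2}$, so $\mathbb E_Q[Z^2]\le e^{B\Delta^2/\sigma^2}$. The Cauchy–Schwarz inequality gives the bound, and Jensen's inequality gives its averaged form. ∎
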